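\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf{1}}

\title{Asymptotic Volumes of Mode Polytopes on Hypercubes and Other Thin Homogeneous Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The probability vectors with a local maximum at each point of a given independent set of a graph form the polytope of modes.
Its volume counts the linear extensions of a poset of height two.
We study this volume when the degrees are large and comparable, the symmetries act transitively on the modes and on the other points, and the graph is thin: within a fixed, sufficiently large distance of any point, all but boundedly many neighbors of a vertex lie further out.
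We show that finitely many local counts then determine the log-volume per vertex up to any prescribed power of the inverse degree.
We compute the first terms, which involve $\zeta(2)$, $\zeta(3)$, and a $\zeta(4)$ contribution from four-cycles.
For the even strings of the $n$-cube, and for parity-check codes over any fixed finite field, we obtain an expansion of the log-volume to all orders in~$1/n$.
\end{abstract}

\section{Introduction}

One way to tell two probability models apart is to look at the local maxima, or \emph{modes}, that their distributions can have~\cite{MM}.
If a model cannot realize a certain pattern of modes, then it misses a polyhedral region of the probability simplex, and it is natural to ask how large this region is.
Here we are interested in its volume when each elementary event has many neighbors, as is the case for long strings.

Let $G$ be a graph on a set $V$ of $N$ events, and let $\Ccal\subset V$ be independent.
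Mont\'ufar and Rauh~\cite{MR} described the polytope $\Mbf(G,\Ccal)$ of distributions that have a mode at each point of~$\Ccal$.
They showed that its relative volume is $|\Sigma|/N!$, where $\Sigma$ is the set of linear extensions of a poset of height two, and they gave the bound $|\Sigma|\ge|\Ccal|!\,|V\setminus\Ccal|!$.
Their main example is the set of even strings in the $n$-cube.
Computing $|\Sigma|$ is $\#P$-complete in general~\cite{DP}.

Suppose that each point of $\Ccal$ has $d_1$ neighbors and that each other point has $d_0$ neighbors in~$\Ccal$.
Let $d=\min\{d_0,d_1\}$, and define $F=F(G,\Ccal)$ by
\begin{equation}\label{eq:F}
|\Sigma|=|\Ccal|!\,|V\setminus\Ccal|!\;e^{mF},\qquad m=\frac{N}{d_0+d_1}.
\end{equation}
The bound from~\cite{MR} says that $F\ge0$.
The entropy bound $|\Sigma|\le N!\binom{d_0+d_1}{d_0}^{-m}$ of Brightwell and Tetali~\cite{BT} gives $F\le\frac12\log d+O(1)$.
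These two bounds are attained by a complete bipartite graph and by disjoint copies of it, so a sharper statement needs an assumption on~$G$.

More is known for graphs without short cycles.
For regular graphs of fixed degree and growing girth, Gamarnik and Ramanan~\cite{GR} expressed the limiting log-volume of the fractional independent set polytope through a recursion on a tree.
For bipartite graphs this is equivalent to our problem.
Tree approximations of this kind give lower bounds for attractive binary models~\cite{Ruozzi}.
For the related polytope of Lipschitz functions, Korsky~\cite{Korsky} found the constant $\pi^2/6$ on sparse random graphs, and bounds on the cube that differ by a logarithmic factor.

In this paper we treat pairs $(G,\Ccal)$ that are \emph{homogeneous} and \emph{thin} up to a sufficiently large constant radius (Definitions~\ref{def:hom} and~\ref{def:thin}).
Such graphs may have many short cycles, and they include the cube.
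We show that finitely many local counts determine $F$ up to any prescribed power of~$1/d$ (Theorem~\ref{thm:all}), and that
\begin{equation}\label{eq:main}
F=\zeta(2)-\zeta(3)\Big(\frac1{d_0}+\frac1{d_1}\Big)+\frac{\zeta(4)}{4}\,\frac{\bar c_4}{d_0d_1}+O\Big(\frac{\log^c d}{d^2}\Big)
\end{equation}
(Theorem~\ref{thm:first}).
Here $c$ is a constant, and $\bar c_4$ is the average number of four-cycles through an edge in the bipartite graph between $\Ccal$ and $V\setminus\Ccal$.
For parity-check codes over a fixed finite field we obtain a complete asymptotic series (Theorem~\ref{thm:hamming}).
In particular, for the even strings of the $n$-cube there are constants $A_k$ such that, for every fixed~$K\ge2$,
\begin{equation*}
|\Sigma|=(2^{n-1}!)^2\exp\bigg[\frac{2^{n-1}}{n}\Big(\frac{\pi^2}{6}+\frac{\frac{\pi^4}{360}-2\zeta(3)}{n}+\sum_{k=2}^{K-1}\frac{A_k}{n^k}+O(n^{-K})\Big)\bigg].
\end{equation*}
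These are statements about the logarithm of the volume; they do not give the volume up to a factor $1+o(1)$.

In Section~\ref{sec:trunc} we replace the polytope of modes by a truncated and weighted polytope, in Section~\ref{sec:corr} we bound the correlations of a random point of it, and in Section~\ref{sec:vol} we derive the volume formulas.

\section{The truncated polytope of modes}
\label{sec:trunc}

Let $G=(V,E)$ be a finite simple graph, let $\Delta(V)$ be the probability simplex, and let $\Ccal\subset V$ be an independent set.
Distances and balls always refer to~$G$.

\begin{definition}
The \emph{polytope of modes} $\Mbf(G,\Ccal)$ consists of all $p\in\Delta(V)$ with $p_v\ge p_u$ whenever $v\in\Ccal$ and $u$ is adjacent to~$v$.
\end{definition}
Let $\Sigma$ be the set of orderings of $V$ in which each $v\in\Ccal$ comes after all its neighbors.
Then $\vol(\Mbf(G,\Ccal))=\frac{|\Sigma|}{N!}\vol(\Delta(V))$ by~\cite{MR}.

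Put $V_1=\Ccal$ and $V_0=V\setminus\Ccal$, and let $H$ be the bipartite graph of the edges between $V_0$ and~$V_1$.
We write $H(v)$ for the set of neighbors of $v$ in~$H$, and $H[v]=H(v)\cup\{v\}$.

\begin{definition}\label{def:hom}
The pair $(G,\Ccal)$ is \emph{homogeneous} if $H$ has an edge and the automorphisms of $G$ that preserve $\Ccal$ act transitively on $V_0$ and on~$V_1$.
\end{definition}
In this case all $v\in V_i$ have the same degree $d_i$ in~$H$, and $m=|V_0|/d_1=|V_1|/d_0$.
For $v\in V_i$ we write $d_v=d_i$ and $d'_v=d_{1-i}$.

\begin{definition}\label{def:thin}
Let $\kappa\ge1$ and $R\ge2$.
A homogeneous pair is \emph{$(\kappa,R)$-thin} if all degrees of $G$ are at most $\kappa d$ and, whenever $\dist(o,v)\le R$, at most $\kappa$ neighbors $y$ of $v$ in $G$ satisfy $\dist(o,y)\le\dist(o,v)$.
\end{definition}
In particular, two distinct vertices then have at most $\kappa$ common neighbors.

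\begin{example}\label{ex:hamming}
Let $G$ be the Hamming graph on $\mathbb{F}_q^n$, and let $\Ccal$ be the set of strings with coordinate sum zero.
Translations by codewords and multiplications by non-zero scalars show that the pair is homogeneous.
It has $d_0=n$ and $d_1=(q-1)n$, and it is $((q-1)R,R)$-thin for every~$R$.
The case $q=2$ is the cube.
\end{example}

We fix an integer $K\ge2$, the desired accuracy, and let $L$ be any number with
\begin{equation}\label{eq:L}
2K\log d\le L\le 4K\log d .
\end{equation}
We write $X\lesssim X'$, or $X=\tO(X')$, if there are $R$ and $c$ with the following property:
for each $\kappa$ there is a constant $C$ such that $|X|\le CL^cX'$ for all $(\kappa,R)$-thin pairs with sufficiently large~$d$, uniformly in $L$ and the other real parameters.
When a statement involves vertices, balls, or derivatives, we assume fixed bounds on the number of these vertices, on their distances, on the radii, and on the orders of the derivatives.
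The numbers $R$ and $c$ may depend on these bounds and on~$K$, \emph{but not on~$\kappa$}.
This matters in Example~\ref{ex:hamming}, where $\kappa$ grows with~$R$.
Throughout, $d$ is large.

\subsubsection{Truncation and interpolation.}

For $|h|\le d/2$ put $r_v=d_1+h$ on $V_0$ and $r_v=d_0-h$ on~$V_1$.
Then $r_v-L\ge d'_v/4$ and $r_v+L\le2\kappa d$.
Consider
\begin{equation*}
\Pbf=\Big\{z\in\prod_{v\in V}[-r_v,L] : z_u+z_v\le0\text{ for all edges $uv$ of $H$}\Big\}.
\end{equation*}
Let $\chi_v=1$ on $V_0$ and $\chi_v=-1$ on $V_1$.
In the coordinates $x_v=\chi_vz_v$ the edge constraints are the mode inequalities, so $\Pbf$ is a scaled and truncated order polytope~\cite{Stanley}.

For $0\le\lambda\le1$ let $w$ be $1$ on $(-\infty,0]$, $\lambda$ on $(0,L]$, and $0$ on $(L,\infty)$.
Let $\nu_v$ be the measure $w(s)\,ds/d'_v$ on $[-r_v,L]$, and let $Z(\lambda,h)$ be the mass of $\Pbf$ under $\bigotimes_v\nu_v$.
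Normalizing this measure gives a random point $z\in\Pbf$.
For $v\in V_i$ let $Y_i$ be the continuous density of $z_v$ with respect to~$\nu_v$, and put $\rho_i=\rho_v=wY_i$.
A value $z_v\le-L$ puts no constraint on the other coordinates, and we call it \emph{inert}.
The function $Y_i$ is non-increasing and constant on the inert values, so $Y_i\le d'_v/(r_v-L)\le4$.

\begin{lemma}\label{lem:interp}
Let $\varphi(\lambda)=\frac1m\max_h\log Z(\lambda,h)$, and for each $\lambda$ let $h$ be a maximizer.
Then $\rho_0(-L)=\rho_1(-L)$.
The function $\varphi$ is Lipschitz, $\varphi(0)=0$, and $\varphi'(\lambda)=\int_0^L(Y_0+Y_1)$ for almost all~$\lambda$.
\end{lemma}
\begin{proof}
We have $\log Z(0,h)=m\big(d_1\log(1+h/d_1)+d_0\log(1-h/d_0)\big)$.
This is non-positive and vanishes at $h=0$.
At $h=\pm d/2$ it is at most $-\delta N$, where $\delta>0$ depends only on~$\kappa$.
Since $0\le\log Z(\lambda,h)-\log Z(0,h)\le2NL/d$, every maximizer is an interior point.

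Splitting each interval at $-L$ and $0$ shows that $Z$ is a polynomial in $(\lambda,h)$, and
\begin{equation*}
\partial_h\log Z=m\big(\rho_0(-L)-\rho_1(-L)\big),\qquad
\partial_\lambda\log Z=m\int_0^L(Y_0+Y_1).
\end{equation*}
The first derivative vanishes at a maximizer.
The second is bounded, so $\varphi$ is Lipschitz.
Finally, $\frac1m\log Z(\cdot,h)$ touches $\varphi$ from below at~$\lambda$, so the two derivatives agree if $\varphi'(\lambda)$ exists.
\qed
\end{proof}

From now on, $d^{-K}\le\lambda\le1$, and $h$ is a maximizer.

\subsubsection{Variances.}

We use the FKG inequality in the following form~\cite{KR}:
if a density $p$ on a product of intervals satisfies $p(x\vee x')p(x\wedge x')\ge p(x)p(x')$, then any two bounded non-decreasing functions have non-negative covariance.
It applies to $x=(\chi_vz_v)_v$, whose law is a product measure restricted to a sublattice.

\begin{lemma}\label{lem:var}
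If a function $f$ on $\prod_v[-r_v,L]$ has Lipschitz constant $\alpha_v$ in the coordinate $z_v$ for each~$v$, then $\Var f\lesssim d^{K+2}\sum_v\alpha_v^2$.
\end{lemma}
\begin{proof}
Given the other coordinates, $z_u$ has density proportional to $w$ on $[-r_u,b_u]$, where $b_u=-\max_{y\in H(u)}z_y\ge-L$.
Put $W_u(b)=\int_{-r_u}^bw$ and $\psi_u=w/W_u$, and let $\mu_u(b_u)$ be the conditional mean of~$z_u$.

For every continuous $g$ we have
\begin{equation}\label{eq:faces}
\sum_u\chi_u\,\Ex\big[\psi_u(b_u)\,g(z)|_{z_u=b_u}\big]=0 .
\end{equation}
Indeed, integrating out $z_u$ cancels~$W_u$.
Up to a common constant factor, the $u$-th expectation is therefore the sum, over $y\in H(u)$, of the integrals of $g\prod_vw(z_v)$ over the faces $z_u+z_y=0$ of~$\Pbf$.
Each face occurs once with each sign.
We take $g=x_v-\Ex x_v$.
As $\psi_v\le4/d$, the term $u=v$ in~\eqref{eq:faces} has modulus at most $8\kappa$, and so
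\begin{equation*}
-\sum_{u\ne v}\Cov\big(x_v,\chi_u\psi_u(b_u)\big)\le8\kappa .
\end{equation*}

Away from $0$ and $L$ we have $\psi_u'=-\psi_u^2$ and $\mu_u'=(b-\mu_u)\psi_u$, and the jumps of $\psi_u$ are downward.
Hence $-C\psi_u-\mu_u$ is non-decreasing for $C=4\kappa^2d^2/\lambda$.
If $\phi$ is non-decreasing, then $\chi_u\phi(b_u)$ is a non-decreasing function of~$x$.
Thus, for $u\neq v$, the FKG inequality gives
\begin{equation*}
0\le\Cov(x_v,x_u)=\Cov\big(x_v,\chi_u\mu_u(b_u)\big)\le-C\Cov\big(x_v,\chi_u\psi_u(b_u)\big).
\end{equation*}
So the covariance matrix of $x$ has non-negative entries and row sums $\lesssim d^{K+2}$.
This proves the claim for $f_0=\sum_v\alpha_vx_v$.
For general $f$ we argue as Newman does~\cite{Newman}: the functions $f_0\pm f$ are non-decreasing in~$x$, so $\Var f_0-\Var f=\Cov(f_0+f,f_0-f)\ge0$.
\qed
\end{proof}

\section{The correlations of a random point}
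\label{sec:corr}

\begin{definition}
A \emph{particle} is a pair $\xi=(v,s)\in V\times[-L,L]$, and $v$ is its \emph{site}.
Two particles $(u,t)$ and $(v,s)$ \emph{conflict} if $u=v$, or if $u\in H(v)$ and $s+t>0$.
The \emph{particles of $z$} are the pairs $(v,z_v)$ with $z_v>-L$.
\end{definition}

Let $S$ be a set of particles at distinct sites, possibly in conflict with each other.
We write $\one_S(\xi)=1$ if $\xi$ conflicts with no element of~$S$, and $\one_S(\xi)=0$ otherwise.
Let $\Ecal(S)$ be the event that no particle of $z$ conflicts with an element of~$S$, and let
\begin{equation*}
Y(S)=\Pr(\Ecal(S))\prod_{(v,s)\in S}\frac{d'_v}{r_v-L}.
\end{equation*}
Equivalently, $Z\cdot Y(S)$ is the mass that remains if we fix the coordinates as prescribed by~$S$, drop the constraints between them, and integrate over the other coordinates.
In particular, $Y(\{(v,s)\})=Y_i(s)$ for $v\in V_i$.

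We denote unions by commas, and the particles listed together always have distinct sites.
For $\xi=(v,s)$ let $\xi^*=(v,-L)$.
Our basic quantities are
\begin{equation*}
D(\omega,\xi\mid S)=\log\frac{Y(S,\omega,\xi)\,Y(S)}{Y(S,\omega)\,Y(S,\xi)},\qquad
\Psi(\xi\mid S)=\log\frac{Y(S,\xi)}{Y(S,\xi^*)} .
\end{equation*}
We first estimate them with the coordinates outside a ball held fixed.

\subsubsection{Particles in a ball.}

Let $B$ be a ball of fixed radius, and put $\varepsilon=8L/d$.
An \emph{activity} is a non-negative measure $a$ on the particles with sites in~$B$ whose part $a_u$ at each site $u$ has mass at most~$\varepsilon$.
Define
\begin{equation*}
\Phi(a)=\log\sum_{U\subseteq B}\int\one\big[\text{no two of the $(u,s_u)$, $u\in U$, conflict}\big]\prod_{u\in U}a_u(ds_u).
\end{equation*}
Given $z_{V\setminus B}$, the particles of $z$ in $B$ are distributed in proportion to the terms of this sum, for the activity
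\begin{equation}\label{eq:activity}
a_u(ds)=\one\big[s\le-z_y\text{ for all }y\in H(u)\setminus B\big]\,\frac{w(s)\,ds}{r_u-L}.
\end{equation}
Conditioning further on $\Ecal(S)$ deletes from $a$ the particles that conflict with an element of~$S$.

Let $\partial_\eta$ be the derivative in the direction of a measure~$\eta$, and let $\partial_\xi$ be the derivative in the direction of the unit mass at~$\xi$.
Let $a^\xi$ be the restriction of $a$ to the particles that do not conflict with~$\xi$.
Then
\begin{equation}\label{eq:cavity}
\partial_\xi\Phi(a)=\exp\big(\Phi(a^\xi)-\Phi(a)\big)\in(0,1].
\end{equation}
This identity also underlies the recursions of Weitz~\cite{Weitz} and of Michelen and Perkins~\cite{MP}.

By thinness, for $o,u\in B$ and $0<\gamma\le1$,
\begin{equation}\label{eq:test}
\varepsilon\sum_{y\in H[u]}\gamma^{\dist(o,y)}\le\varepsilon\Big(\kappa d\gamma+\frac{\kappa+1}{\gamma}\Big)\gamma^{\dist(o,u)}\le\frac12\gamma^{\dist(o,u)},
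\end{equation}
where the last step holds for $\gamma$ between $\gamma_0=4(\kappa+1)\varepsilon$ and $\gamma_1=1/(32\kappa L)$.
Note that $\gamma_0\lesssim1/d$ and $1/\gamma_1\lesssim1$.

\begin{lemma}\label{lem:der}
Let $a$ be an activity, and let $\xi$ be a particle at $u\in B$.
\begin{enumerate}
\item If $\xi'$ is a particle at $u'\in B$, then $|\partial_\xi\partial_{\xi'}\Phi(a)|\le2\gamma_0^{\dist(u,u')-1}$.
\item Suppose that $a$ has no mass at some $v\in B\setminus\{u\}$.
If $\eta_1,\dots,\eta_j$ are activities supported on $H(v)$, then $\partial_\xi\partial_{\eta_1}\cdots\partial_{\eta_j}\Phi(a)\lesssim d^{-j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $U'\subseteq U\subseteq B$, and for functions on $U$ put $Tf(u)=\varepsilon\sum_{y\in H[u]\cap U}f(y)$.
Let $f\ge0$, $o\in B$, and $\gamma\in\{\gamma_0,\gamma_1\}$.
Applying~\eqref{eq:test} at a maximum of $f/\gamma^{\dist(o,\cdot)}$ shows that
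\begin{equation}\label{eq:maxprinciple}
f\le Tf+\beta\gamma^{\dist(o,\cdot)}\quad\Longrightarrow\quad f\le2\beta\gamma^{\dist(o,\cdot)}.
\end{equation}
In particular, with $\gamma=\gamma_1$, the inequality $f\le Tf+\beta$ implies $f\lesssim\beta$.

For $u\in U$ let $M_j(u)$ be the supremum of $|\partial_\xi\partial_{\eta_1}\cdots\partial_{\eta_j}\Phi(a)|$ over particles $\xi$ at~$u$, activities $a$ on~$U$, and activities $\eta_i$ on~$U'$.
It is finite, since $e^\Phi$ is multi-affine in the $a_u$ and at least~$1$.
Moreover, $M_0\le1$.
The $j$-th derivative of the exponent in~\eqref{eq:cavity} is
\begin{equation*}
(\partial_{\eta_1^\xi}\cdots\partial_{\eta_j^\xi}\Phi)(a^\xi)-(\partial_{\eta_1}\cdots\partial_{\eta_j}\Phi)(a).
\end{equation*}
Replace the $\eta_i^\xi$ by the $\eta_i$ one at a time, and then move from $a^\xi$ to $a$ along a segment.
All changes take place on $H[u]$, so the modulus of this derivative is at most
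\begin{equation*}
\theta_j(u)=j\varepsilon\sum_{y\in H[u]\cap U'}M_{j-1}(y)+TM_j(u).
\end{equation*}
Differentiating~\eqref{eq:cavity} now gives $M_j\le\sum_\pi\prod_{P\in\pi}\theta_{|P|}$, where $\pi$ runs over the partitions of $\{1,\dots,j\}$.

1. Take $U=B$ and $U'=\{u'\}$.
Then $M_1\le TM_1+\varepsilon\gamma_0^{\dist(u',\cdot)-1}$.
Apply~\eqref{eq:maxprinciple}, and let $\eta_1$ be the mass $\varepsilon$ at~$\xi'$.

2. Take $U=B\setminus\{v\}$ and $U'=H(v)\cap B$.
Then $|H[u]\cap U'|\le\kappa$ for all $u\in U$.
If $M_i\lesssim d^{-i}$ for all $i<j$, then $\theta_i\lesssim d^{-i}$ for $1\le i<j$.
Hence $M_j\le TM_j+\tO(d^{-j})$, and so $M_j\lesssim d^{-j}$.
\qed
\end{proof}

\subsubsection{Removal of the boundary.}

Next we show that the conditioning has almost no effect if the ball is large enough.

\begin{lemma}\label{lem:conc}
For all $k$ and $p$ there is an $\ell$, independent of~$\kappa$, with the following property.
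Let $B'\subseteq B$ be concentric balls of radii $k$ and~$\ell$.
If $f$ depends only on $z_{B'}$ and $|f|\le1$, then $\Var\Ex[f\mid z_{V\setminus B}]\lesssim d^{-p}$.
\end{lemma}
\begin{proof}
Let $\ell\ge k+2$.
Formula~\eqref{eq:activity} defines the conditional law for all $z_{V\setminus B}$ in the product of the intervals.
Up to a factor that does not depend on $z_{V\setminus B}$, the conditional density of $z_{B'}$ is $\exp(\Phi(a')-\Phi(a))$.
Here $a'$ arises from $a$ by deleting the particles at $B'$ and those in conflict with~$z_{B'}$.
The measure $a-a'$ has mass $\lesssim d^k$ and lives within distance $k+1$ of the center.

Changing one coordinate outside $B$ by $\delta$ changes $a$ and $a'$ by the same measure, which has mass at most $4\kappa\delta/d$ and lives at distance $\ell$ from the center.
By Lemma~\ref{lem:der}, the logarithm of the density changes by $\lesssim\delta d^kd^{-(\ell-k-2)}$.
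So $\Ex[f\mid z_{V\setminus B}]$ has Lipschitz constant $\lesssim d^{2k+2-\ell}$ in each coordinate, and it depends on $\lesssim d^{\ell+1}$ coordinates.
By Lemma~\ref{lem:var}, its variance is $\lesssim d^{K+4k+7-\ell}$.
\qed
\end{proof}

For $\xi=(v,s)$ let $X$ be the number of $y\in H(v)$ with $z_y>-s$, and put
\begin{equation*}
Q_j(\xi\mid S)=\Ex\Big[\tbinom Xj\;\Big|\;\Ecal(S,\xi^*)\Big].
\end{equation*}
Observe that $\Psi(\xi\mid S)=\log\Pr(X=0\mid\Ecal(S,\xi^*))$.
Let $\Lambda(Q_1,\dots,Q_K)$ be the polynomial obtained by adding the coefficients of $t,\dots,t^K$ in $\log(1+\sum_{j\ge1}Q_j(-t)^j)$.

\begin{proposition}\label{prop:apriori}
Let $\omega$ and $\xi$ be particles at the sites $o$ and~$v$.
\begin{enumerate}
\item $D(\omega,\xi\mid S)\lesssim d^{-\max\{1,\,\dist(o,v)-1\}}$.
\item $\Psi(\xi\mid S)=\Lambda\big(Q_1(\xi\mid S),\dots,Q_K(\xi\mid S)\big)+\tO(d^{-K})$.
\end{enumerate}
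\end{proposition}
\begin{proof}
We first prove both claims for the conditional law given~$z_{V\setminus B}$, where $B$ is a ball that contains all sites involved and their neighbors.

1. Let $a$ be the activity after conditioning on $\Ecal(S)$.
Write $a=a^0+\eta+\eta'+\eta''$, where the four parts conflict with neither of $\omega$ and~$\xi$, with $\omega$ only, with $\xi$ only, and with both.
Then
\begin{equation*}
D=\Phi(a)+\Phi(a^0)-\Phi(a^0+\eta)-\Phi(a^0+\eta').
\end{equation*}
By~\eqref{eq:cavity}, $|D|$ is at most the mass of $\eta''$ plus the supremum of $|\partial_\eta\partial_{\eta'}\Phi|$ over the activities below~$a$.
The mass of $\eta''$ is at most $(\kappa+2)\varepsilon$, and it is zero if $\dist(o,v)\ge3$.
The supremum is at most $\gamma_0^{\dist(o,v)-1}$, by the first part of Lemma~\ref{lem:der} and two applications of~\eqref{eq:test}.
This settles the case $\dist(o,v)\ge2$.
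If $\dist(o,v)=1$, we first delete the mass of $a$ at~$v$, which changes $D$ by at most~$4\varepsilon$.
Then $\eta'$ is supported on $H(v)$, and $\eta$ has mass $\lesssim1$.
So the supremum is $\lesssim1/d$, by the second part of Lemma~\ref{lem:der}.

2. Let $a$ be the activity after conditioning on $\Ecal(S,\xi^*)$, and put $\eta=a-a^\xi$.
Then $a$ has no mass at~$v$, and $\log\Ex(1-t)^X=\Phi(a-t\eta)-\Phi(a)$.
By the second part of Lemma~\ref{lem:der}, the $(K+1)$-th derivative of this function is $\lesssim d^{-K}$ on $[0,1]$.
The claim is Taylor's formula at $t=0$, evaluated at $t=1$.

It remains to remove the conditioning.
Given all other coordinates, $z_y$ is inert with probability at least $\exp(-8L/d'_y)$.
Since $d'_y=d_u$ for $y\in H(u)$, this gives $\Pr(\Ecal(S'))\ge e^{-9L|S'|}\ge d^{-36K|S'|}$ for every~$S'$.
Now $D$ and $\Psi-\Lambda$ are functions of boundedly many expectations, whose integrands are $O(d^K)$ and depend on a ball of fixed radius.
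Only the probabilities $\Pr(\Ecal(S'))$ occur in denominators and logarithms.
So changing each expectation by at most $d^{-p}$, for large~$p$, changes $D$ and $\Psi-\Lambda$ by $O(d^{p_0-p})$, where $p_0$ depends only on $K$ and~$|S|$.
By Lemma~\ref{lem:conc} and Chebyshev's inequality, if the radius of $B$ is large enough, then for some $z_{V\setminus B}$ all conditional expectations are within $d^{-p}$ of the unconditional ones.
Taking $p$ large finishes the proof.
\qed
\end{proof}

\subsubsection{Marginals.}

For $v\in V_i$ and $|s|\le L$ put
\begin{equation*}
g_i(s)=\frac1{d_i}\sum_{y\in H(v)}\exp D\big((y,-s),(v,s)\mid\emptyset\big).
\end{equation*}
By homogeneity, this is also an average over all edges of~$H$, and so $g_i(s)=g_{1-i}(-s)$.
By Proposition~\ref{prop:apriori}, $g_i=1+\tO(1/d)$.
These functions determine the marginals.
The conservation law in the next proof is an analogue of the one found for trees in~\cite{GR}, and for $g_i=1$ the result is a logistic profile, as in~\cite{Korsky}.

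\begin{proposition}\label{prop:profile}
We have $\rho_i(L)\lesssim d^{-2K}$.
If $\lambda\le1-d^{-K}$ and $0<s\le L$, then
\begin{equation*}
Y_i(s)=\frac1{\lambda+\exp\int_0^sg_i}+\tO(d^{-K}),\qquad
\rho_{1-i}(-s)=1-\lambda Y_i(s)+\tO(d^{-K}).
\end{equation*}
\end{proposition}
\begin{proof}
The value $s$ enters $Y_i(s)$ only through the constraints $z_y\le-s$ for $y\in H(v)$.
Differentiating each of them gives, for $0<|s|<L$,
\begin{equation*}
Y_i'(s)=-\frac{w(-s)}{d_i}\sum_{y\in H(v)}Y\big((v,s),(y,-s)\big)=-Y_i(s)\,\rho_{1-i}(-s)\,g_i(s).
\end{equation*}
Since $g_i(s)=g_{1-i}(-s)$, it follows that on $(0,L]$
\begin{gather}
\rho_i(s)+\rho_{1-i}(-s)=C_i:=\lambda Y_i(0)+Y_{1-i}(0),\label{eq:sum}\\
\frac{\rho_i(s)}{\rho_{1-i}(-s)}=\lambda\,\frac{Y_i(0)}{Y_{1-i}(0)}\exp\Big(-C_i\int_0^sg_i\Big).\label{eq:ratio}
\end{gather}
Let $\beta=\rho_0(-L)=\rho_1(-L)$, as in Lemma~\ref{lem:interp}, so that $C_i=\beta+\rho_i(L)$.
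Adding the two identities $\int_{-r_v}^L\rho_v=d'_v$ gives
\begin{equation*}
(d_0+d_1-2L)\beta+L(C_0+C_1)=d_0+d_1 .
\end{equation*}
Hence $\beta\le1\le\max\{C_0,C_1\}$.

Choose $i$ with $Y_i(0)\le Y_{1-i}(0)$.
Then
\begin{equation}\label{eq:diff}
C_i-C_{1-i}=(1-\lambda)\big(Y_{1-i}(0)-Y_i(0)\big)\ge0 .
\end{equation}
So $C_i\ge1$, and~\eqref{eq:ratio} gives $\rho_{1-i}(L)\le\rho_i(L)\le e^{1-L}\lesssim d^{-2K}$.
Therefore $C_0$ and $C_1$ are $1+\tO(d^{-2K})$.
If $\lambda\le1-d^{-K}$, then~\eqref{eq:diff} and $Y_{1-i}(0)\ge C_i/2$ give $Y_0(0)/Y_1(0)=1+\tO(d^{-K})$.
Now solve~\eqref{eq:sum} and~\eqref{eq:ratio}, for either value of~$i$.
\qed
\end{proof}

\begin{corollary}\label{cor:F}
$\displaystyle F=\int_{d^{-K}}^{1-d^{-K}}\!\!\int_0^L\big(Y_0(s)+Y_1(s)\big)\,ds\,d\lambda+\tO(d^{-K})$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:interp} and $Y_i\le4$, it suffices to show $F=\varphi(1)+\tO(d^{-K})$.
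Fix $\lambda=1$ and a maximizer~$h$.
By the Brunn--Minkowski inequality, $\log Z$ is a concave function of the cutoff.
Its left derivative at $L$ is at most $m(\rho_0(L)+\rho_1(L))$.
So if $Z^*$ is the value of $Z$ for the cutoff $d_0+d_1$, then $\frac1m\log Z^*=\varphi(1)+\tO(d^{1-2K})$.

For this cutoff, $\Pbf$ corresponds to the set of all $x\in[-d_1-h,d_0-h]^V$ that satisfy the mode inequalities.
It has volume $(d_0+d_1)^N|\Sigma|/N!$.
Since $d'_v/(d_0+d_1)=|V_i|/N$ for $v\in V_i$, we get
\begin{equation*}
\frac{e^{mF}}{Z^*}=\binom{N}{|V_0|}\Big(\frac{|V_0|}{N}\Big)^{|V_0|}\Big(\frac{|V_1|}{N}\Big)^{|V_1|}\in\Big[\frac1{N+1},\,1\Big].
\end{equation*}
Counting edges between consecutive spheres gives $N\ge((d-\kappa)/\kappa)^R$.
Hence $\log(N+1)/m\lesssim d^{-K}$.
\qed
\end{proof}

\section{The volume of the polytope of modes}
\label{sec:vol}

In this section $d^{-K}\le\lambda\le1-d^{-K}$.

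\subsubsection{Recursions.}

Let $\xi=(v,s)$, and let $\omega$ be a particle at~$o$.
For $S=\{\omega_1,\dots,\omega_k\}$ put
\begin{equation*}
J(\xi\mid S)=\log\frac{Y(S,\xi)}{Y(S)Y(\xi)}=\sum_{i=1}^kD(\omega_i,\xi\mid\omega_1,\dots,\omega_{i-1})\lesssim\frac1d .
\end{equation*}
Directly from the definitions,
\begin{equation}\label{eq:R1}
D(\omega,\xi\mid S)=\big[\Psi(\xi\mid S,\omega)-\Psi(\xi\mid S)\big]+\big[J(\xi^*\mid S,\omega)-J(\xi^*\mid S)\big].
\end{equation}

For the second bracket, we start from $\int\one_S(v,t)\,Y(S,(v,t))\,\nu_v(dt)=Y(S)$, where inert values of $t$ are read as~$-L$.
Dividing by $Y(S)e^{J(\xi^*\mid S)}$ and using $\int\rho_v=d'_v$ gives
\begin{equation}\label{eq:R2}
e^{-J(\xi^*\mid S)}=1+\frac1{d'_v}\int_{-L}^L\Big(\one_S(v,t)\,e^{J((v,t)\mid S)-J(\xi^*\mid S)}-1\Big)\rho_v(t)\,dt .
\end{equation}

For the first bracket, we write $\binom Xj$ as a sum of indicators.
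With $\xi_i=(y_i,t_i)$,
\begin{equation}\label{eq:R3}
Q_j(\xi\mid S)=\frac1{j!\,d_v^{\,j}}\sum_{y_1,\dots,y_j}\int_{(-s,L]^j}\prod_{i=1}^j\one_S(\xi_i)\,\rho_{y_i}(t_i)\,e^{J(\xi_i\mid S,\xi^*,\xi_1,\dots,\xi_{i-1})}\,dt ,
\end{equation}
where the $y_i\in H(v)$ are distinct.
Here and below, a product with a vanishing indicator is zero.
The difference $\delta_j=Q_j(\xi\mid S,\omega)-Q_j(\xi\mid S)$ is given by the same formula, with the additional factor
\begin{equation}\label{eq:R4}
\prod_{i=1}^j\one_\omega(\xi_i)\,e^{D(\omega,\xi_i\mid S,\xi^*,\xi_1,\dots,\xi_{i-1})}\;-\;1
\end{equation}
in the integrand.
By Proposition~\ref{prop:apriori}, with $Q_j=Q_j(\xi\mid S)$,
\begin{equation}\label{eq:R5}
\Psi(\xi\mid S,\omega)-\Psi(\xi\mid S)=\Lambda(Q+\delta)-\Lambda(Q)+\tO(d^{-K}).
\end{equation}

Call $(y_1,\dots,y_j)$ \emph{outward} if $\dist(o,y_i)>\dist(o,v)$ for all~$i$.
By thinness, all but a fraction $j\kappa/d$ of the tuples are outward.
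For these, the indicators in~\eqref{eq:R4} equal~$1$, and so the factor~\eqref{eq:R4} is $\lesssim1/d$.
In particular, $\delta_j\lesssim1/d$.

\subsubsection{All orders.}

We solve these equations by induction on the accuracy, as is done for percolation thresholds in~\cite{HS}.
Each step of our recursion either gains a factor $1/d$ or increases a distance.

A \emph{local statistic} of sites $v_1,\dots,v_k$ is a function built from constants, from $1/d_0$ and $1/d_1$, and from indicators of conditions $v_i\in\Ccal$ and $\dist(v_i,v_j)=l$.
We allow finitely many sums, products, and averages of one argument over the $H$-neighbors of another.
Local statistics are bounded.
A \emph{local expression} in particles $(v_1,s_1),\dots,(v_k,s_k)$ is a finite sum of products of a local statistic with a measurable function of $(\lambda,L,s_1,\dots,s_k)$ that is $O(L^c)$ for some~$c$.
These formulas must not depend on $(G,\Ccal)$ or on~$\kappa$.

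\begin{definition}
A quantity is \emph{$p$-local} if it differs by $\tO(d^{-p})$ from a local expression.
\end{definition}
Sums, products, and neighbor averages of $p$-local quantities are $p$-local.
So are integrals in one variable over intervals with endpoints among $0$, $\pm L$, and~$\pm s_j$.
Moreover, suppose that $X\lesssim1/d$.
\begin{itemize}
\item[(a)] If $X$ is $p$-local, then so are $e^X$ and $\log(1+X)$, by Taylor's formula.
\item[(b)] If $X$ is $(p+1)$-local and $X'$ is $p$-local, then $XX'$ is $(p+1)$-local.
Indeed, if $\phi$ and $\phi'$ are the approximations, then $XX'-\phi\phi'=X(X'-\phi')+(X-\phi)\phi'$.
\end{itemize}

\begin{proposition}\label{prop:local}
The quantities $D(\omega,\xi\mid S)$, and $Y_i(s)$ for $0<s\le L$, are $K$-local.
\end{proposition}
\begin{proof}
We show by induction on $p\le K$ that $D$ is $p$-local, for every number of particles and every bound on their distances.
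The case $p=1$ holds since $D\lesssim1/d$.

Suppose that $D$ is $p$-local.
Then so are $J$ and $g_i$.
The derivatives of $x\mapsto1/(\lambda+e^x)$ are bounded for $x\ge0$, uniformly in~$\lambda$.
Expanding the formulas of Proposition~\ref{prop:profile} in powers of $\int_0^s(g_i-1)\lesssim1/d$ shows that $Y_i(s)$ for $s>0$, and $\rho_i(s)$ for $s\ne0$, are $p$-local.
By~\eqref{eq:R3}, so are the~$Q_j$ and the~$\delta_j$.
If $p=K$, we are done.
Otherwise, $J(\xi^*\mid S)$ is $(p+1)$-local, by~\eqref{eq:R2}, (b), and~(a).

We now show by downward induction on $k\ge1$ that $D(\omega,\xi\mid S)$ is $(p+1)$-local on the set where $\dist(o,v)\ge k$.
For $k\ge p+2$, the approximation $0$ works, by Proposition~\ref{prop:apriori}.
Assume the claim for $k+1$, and let $\dist(o,v)\ge k$.
We split the formula for $\delta_j$ according to whether the tuple is outward; the indicator of this condition is a local statistic.
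For outward tuples, the factor~\eqref{eq:R4} is $\lesssim1/d$, and it is $(p+1)$-local by the hypothesis and~(a).
By~(b), their contribution is $(p+1)$-local.
The other tuples form a fraction $O(1/d)$ and have $p$-local terms, so their contribution is $(p+1)$-local too.
Thus $\delta_j$ is $(p+1)$-local.

Finally, $\Lambda(Q+\delta)-\Lambda(Q)=\sum_j\delta_jP_j(Q,\delta)$ for fixed polynomials~$P_j$.
This is $(p+1)$-local by~(b), and~\eqref{eq:R5} and~\eqref{eq:R1} complete the step.
Each instance of the statement uses finitely many earlier instances, so it needs only a finite~$R$, independent of~$\kappa$.
\qed
\end{proof}

The \emph{pattern} of a tuple of vertices consists of its distance matrix and the set of positions at which it has an entry in~$\Ccal$.
Let $n_\tau(G,\Ccal)$ be the number of tuples with pattern~$\tau$.
Recall from~\eqref{eq:F} that
\begin{equation*}
\vol(\Mbf(G,\Ccal))=\binom{N}{|\Ccal|}^{-1}\exp\Big(\frac{N\,F(G,\Ccal)}{d_0+d_1}\Big)\vol(\Delta(V)).
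\end{equation*}

\begin{theorem}\label{thm:all}
For every integer $K\ge2$ there are $R$ and $c$, a finite set $\mathcal T$ of patterns, and functions $A_\tau(d_0,d_1)$ with the following property.
For each fixed $\kappa$, uniformly over all $(\kappa,R)$-thin homogeneous pairs, as $d\to\infty$,
\begin{equation*}
F(G,\Ccal)=\sum_{\tau\in\mathcal T}A_\tau(d_0,d_1)\,\frac{n_\tau(G,\Ccal)}{N}+O\Big(\frac{\log^cd}{d^K}\Big).
\end{equation*}
\end{theorem}
\begin{proof}
Insert the local expression for $Y_i$ into Corollary~\ref{cor:F}.
Extending its integral to $0\le\lambda\le1$ costs $\tO(d^{-K})$.
We obtain finitely many local statistics $\Gamma_k$ of one site, and functions $b_k(L)=O(L^c)$, such that
\begin{equation}\label{eq:local}
F=\sum_kb_k(L)\big(\Gamma_k(v_0)+\Gamma_k(v_1)\big)+\tO(d^{-K})
\end{equation}
for any $v_0\in V_0$, $v_1\in V_1$ and any $L$ that satisfies~\eqref{eq:L}.
Average over $v_i\in V_i$, where $|V_i|=Nd_{1-i}/(d_0+d_1)$, and write out the nested averages in~$\Gamma_k$.
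This gives sums over tuples of bounded length and diameter, whose terms depend only on the pattern and on $d_0$ and~$d_1$.
Now take $L=3K\log d$.
\qed
\end{proof}

\subsubsection{First terms.}

For an edge $e$ of $H$ let $c_4(e)$ be the number of four-cycles of $H$ through~$e$, and let $\bar c_4$ be the average of these numbers.
Thinness implies $c_4(e)\le\kappa d$.

\begin{theorem}\label{thm:first}
There are $R$ and $c$ such that, for each fixed~$\kappa$, uniformly over all $(\kappa,R)$-thin homogeneous pairs, as $d\to\infty$,
\begin{equation*}
F(G,\Ccal)=\zeta(2)-\zeta(3)\Big(\frac1{d_0}+\frac1{d_1}\Big)+\frac{\zeta(4)}4\,\frac{\bar c_4}{d_0d_1}+O\Big(\frac{\log^cd}{d^2}\Big).
\end{equation*}
\end{theorem}
\begin{proof}
Take $K=2$, and write $\doteq$ for equality up to $\tO(d^{-2})$.
Put $\sigma(t)=\lambda/(\lambda+e^t)$ and $\sigma(-t)=1-\sigma(t)$ for $t>0$, and let $I(s)=\int_{-s}^\infty\sigma$.
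By Proposition~\ref{prop:profile}, $\rho_i=\sigma+\tO(1/d)$.
In~\eqref{eq:R3} the indicator $\one_S$ equals $1$ at all but boundedly many sites of $H(v)$, so $Q_1=I(s)+\tO(1/d)$.
Here $\Lambda=-Q_1+Q_2-Q_1^2/2$, so the right-hand side of~\eqref{eq:R5} is $\doteq-\delta_1+\delta_2-I(s)\delta_1$.
In both cases below we will find $\delta_2\doteq I(s)\delta_1$.
Then~\eqref{eq:R1} and~\eqref{eq:R2} give
\begin{equation}\label{eq:D1}
D(\omega,\xi\mid S)\doteq-\delta_1+\frac1{d'_v}\int_{-L}^L\one_S(v,t)\big(1-\one_\omega(v,t)\big)\sigma(t)\,dt .
\end{equation}
Write $\omega=(o,s')$ and $\xi=(v,s)$.

\emph{Case 1: $\dist(o,v)=2$.}
For outward tuples the factor~\eqref{eq:R4} is $\lesssim d^{-2}$, by Proposition~\ref{prop:apriori}.
The other tuples form a fraction $O(1/d)$, so for them we may replace all exponentials by $1$, and $\rho$ by~$\sigma$.
Then only tuples with an entry in $H(o)\cap H(v)$ contribute.
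For $j=2$, the other entry contributes the factor $I(s)$, with boundedly many exceptions, so $\delta_2\doteq I(s)\delta_1$.
The integral in~\eqref{eq:D1} vanishes, and we get
\begin{equation}\label{eq:D2}
D(\omega,\xi\mid S)\doteq\frac1{d_v}\sum_{y\in H(o)\cap H(v)}\int_{-\min\{s,s'\}}^L\one_S(y,t)\,\sigma(t)\,dt .
\end{equation}

\emph{Case 2: $o\in H(v)$ and $S=\emptyset$.}
In $\delta_1$, the term $y=o$ contributes $-I(s)/d_v$.
For $y\ne o$ the factor~\eqref{eq:R4} is $\doteq D(\omega,(y,t)\mid\xi^*)$.
The at most $\kappa$ sites $y$ at distance one from $o$ are negligible.
For the others, \eqref{eq:D2} gives the value $(|H(o)\cap H(y)|-1)\,I(\min\{s',t\})/d_o$, because $\xi^*$ excludes exactly the common neighbor~$v$.
Hence
\begin{equation*}
\delta_1\doteq-\frac{I(s)}{d_v}+\frac{c_4(ov)}{d_0d_1}\int_{-s}^L\sigma(t)\,I(\min\{s',t\})\,dt .
\end{equation*}
In $\delta_2$, the additional condition $\xi_1$ changes the value~\eqref{eq:D2} of $D(\omega,\xi_2\mid\xi^*,\xi_1)$ only if $y_1$ is adjacent to a vertex of $H(o)\cap H(y_2)\setminus\{v\}$.
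For each $y_2\neq o$ this concerns at most $\kappa^2$ sites~$y_1$, which is negligible.
So the effects of the two entries add up, and again $\delta_2\doteq I(s)\delta_1$.
The last term of~\eqref{eq:D1} is $\doteq I(s')/d_o$.
Taking $s'=-s$ and averaging over the edges gives
\begin{equation*}
g_i(s)\doteq1+\frac{I(s)}{d_i}+\frac{I(-s)}{d_{1-i}}-\frac{\bar c_4}{d_0d_1}\,I(s)I(-s).
\end{equation*}

Expand the formula for $Y_i$ in Proposition~\ref{prop:profile} to first order in $\int_0^s(g_i-1)$, and integrate by parts.
This gives $\int_0^LY_i\doteq\int_0^L(2-g_i(s))/(\lambda+e^s)\,ds$.
By Corollary~\ref{cor:F}, and since $e^{-L}\le d^{-4}$,
\begin{equation*}
F\doteq\sum_{i=0}^1\int_0^1\!\!\int_0^\infty\Big(1-\frac{I(s)}{d_i}-\frac{I(-s)}{d_{1-i}}+\frac{\bar c_4\,I(s)I(-s)}{d_0d_1}\Big)\frac{ds\,d\lambda}{\lambda+e^s}.
\end{equation*}
For $s>0$ we have $I(-s)=\log(1+\lambda e^{-s})$ and $I(s)=s+I(-s)$.
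In the $i$-th integral substitute $u_i=I(s)$ and $u_{1-i}=I(-s)$.
Then $du_0\,du_1=ds\,d\lambda/(\lambda+e^s)$.
The two domains become the halves $u_i>u_{1-i}$ of the region $\Omega=\{u_0,u_1>0:e^{-u_0}+e^{-u_1}>1\}$.
Thus
\begin{equation*}
F\doteq\iint_\Omega\Big(1-\frac{u_0}{d_0}-\frac{u_1}{d_1}+\frac{\bar c_4\,u_0u_1}{d_0d_1}\Big)du_0\,du_1 .
\end{equation*}
The upper boundary of $\Omega$ is $u_1=\sum_{k\ge1}e^{-ku_0}/k$.
Therefore $\iint_\Omega1=\zeta(2)$, $\iint_\Omega u_i=\zeta(3)$, and
\begin{equation*}
\iint_\Omega u_0u_1=\frac12\sum_{j,k\ge1}\frac1{jk(j+k)^2}=\sum_{j,k\ge1}\frac1{j(j+k)^3}=\frac{\zeta(4)}4,
\end{equation*}
where the last equality is Euler's.
\qed
\end{proof}

\subsubsection{Hamming graphs.}

For the pairs of Example~\ref{ex:hamming}, the pattern counts per vertex are polynomials in~$n$, and we obtain a series with constant coefficients.

\begin{theorem}\label{thm:hamming}
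Fix a prime power~$q$.
Let $G$ be the Hamming graph on $\mathbb{F}_q^n$, and let $\Ccal$ be the set of strings with sum zero.
There are real numbers $A_0,A_1,\dots$, depending only on~$q$, such that for every fixed~$K$, as $n\to\infty$,
\begin{equation*}
\frac{\vol(\Mbf(G,\Ccal))}{\vol(\Delta(V))}=\binom{q^n}{q^{n-1}}^{-1}\exp\bigg[\frac{q^{n-1}}n\Big(\sum_{k=0}^{K-1}\frac{A_k}{n^k}+O(n^{-K})\Big)\bigg].
\end{equation*}
The first two are $A_0=\zeta(2)$ and $A_1=\big(\zeta(4)-4q\,\zeta(3)\big)/\big(4(q-1)\big)$.
\end{theorem}
\begin{proof}
Let $K\ge2$, and let $v$ have coordinate sum $0$ or~$1$.
Consider the tuples $(v,v+e_2,\dots,v+e_l)$ with a given pattern.
The union of the supports of the $e_i$ has bounded size~$j$, and the number of tuples with a given union depends only on~$j$.
So the number of all these tuples is a fixed combination of the $\binom nj$.
Hence each $\Gamma_k(v_i)$ in~\eqref{eq:local} is a Laurent polynomial in~$n$.
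Being bounded, it is a polynomial in~$1/n$.
Therefore there are functions $A_k(L)$, independent of~$n$, with
\begin{equation}\label{eq:withL}
F=\sum_{k=0}^{K-1}A_k(L)\,n^{-k}+O(n^{-K}\log^cn)\qquad\text{for }2K\log n\le L\le4K\log n .
\end{equation}

It remains to remove the dependence on~$L$.
Put $L_i=3K\log2^i$.
For large~$i$, both $L_i$ and $L_{i+1}$ are allowed in~\eqref{eq:withL} whenever $2^i\le n\le K2^i$.
Subtract the two formulas at $n=j2^i$ for $j=1,\dots,K$, and invert the Vandermonde matrix~$(j^{-k})$.
This gives
\begin{equation*}
A_k(L_{i+1})-A_k(L_i)=O\big(i^c\,2^{-i(K-k)}\big).
\end{equation*}
So $A_k(L_i)$ converges to a number $A_k$, at the same rate.
Using $L_i$ for $2^i\le n<2^{i+1}$, we get $F=\sum_{k<K}A_kn^{-k}+O(n^{-K}\log^cn)$.
The coefficients of such an expansion are unique, so they do not depend on~$K$.
The expansion for $K+1$ then removes the logarithm.
The values of $A_0$ and $A_1$ follow from Theorem~\ref{thm:first}, since every edge of $H$ lies in $n-1$ four-cycles of~$H$.
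\qed
\end{proof}

\begin{example}
a) For the even strings of the $n$-cube, Theorem~\ref{thm:hamming} with $q=2$ is the formula from the introduction.
In $A_1=\pi^4/360-2\zeta(3)$, the first summand comes from the square faces of the cube.

b) Let $G$ be the nearest-neighbor graph on the torus $(\mathbb Z/2l\mathbb Z)^n$ with $l\ge3$, and let $\Ccal$ be the set of points with even coordinate sum.
The pair is $(2R,R)$-thin, with $d_0=d_1=2n$ and $\bar c_4=2n-2$.
By~\eqref{eq:main}, uniformly in~$l$,
\begin{equation*}
F=\frac{\pi^2}6+\Big(\frac{\pi^4}{720}-\zeta(3)\Big)\frac1n+O\Big(\frac{\log^cn}{n^2}\Big).
\end{equation*}
\end{example}

\end{document}
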